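# A Characterization of Nonlinear Systems with Exact Sensitivity-Based Attack Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical attack identification keeps subsystem models private by working with their Jacobians only. Its known guarantees exclude large attacks and attacks with entries of very different size. We ask for which nonlinear systems the linearized method is never wrong. We prove that it identifies all attacks on at most $k\ge2$ inputs if and only if two conditions hold: any $2k$ sensitivity columns are independent, and the measurements are read off from a system of linear equations in which each input alters only its own equation, possibly nonlinearly. This characterization is global, allows fewer measurements than inputs, and is stable with constants independent of the system size. Other systems may be corrected near an operating point by a change of output coordinates. With $m$ measurements, this is generically possible up to exactly $\lfloor m(m+2)/2\rfloor$ inputs for single attacks and $m+1$ inputs for multiple attacks. For a connected swing network with at least two measured buses, no choice of parameters or sampling time makes the uncorrected method exact.

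## I. INTRODUCTION

The operators of an interconnected infrastructure have to locate attacks together, although they may be unwilling to share their models. Braun, Albrecht and Lucia [1] let each subsystem publish first-order sensitivities, from which a coordinator computes the sparsest input disturbance that explains the measurements. For a nonlinear system, the computed values are in general wrong. The coordinator, however, only needs to know which of them are nonzero. It is therefore natural to ask when linearization distorts the size of an attack but never its location.

As in [1], we consider subsystems $I$ with states $x_I$, inputs $u_I$ and measured couplings $z_I$, which evolve according to
$$x_I^+=f_I(x_I,u_I+\Delta a_I,z_{\mathcal N_I}),\qquad z_I=h_I(x_I).\tag{1}$$
Here $z_{\mathcal N_I}$ collects the couplings of the neighbors. The vector $\Delta a_I$ is an unknown attack, and its support is the *attack set*.

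### A. Related Work

Identification from a full model and output trajectories is studied in [3] for linear systems and in [4], [5] for nonlinear ones. For linear measurements, the independence of any $2k$ columns is the standard condition for recovering $k$-sparse vectors [6]. Extensions to nonlinear measurements typically assume a small linearization error [7]. Likewise, the guarantees in [1] require a Jacobian of full column rank, and the smallest nonzero attack entry must exceed a multiple of the squared size of the disturbance. The later method [2] solves local nonlinear problems and leaves recovery guarantees open.

In several special models, linearization is known to preserve locations. The Woodbury identity [8] has this effect for low-rank changes of linear equations. The same mechanism underlies line outage identification [9] and the line theorem for Markov decision processes [10]. Harrach and Seo prove that linearization preserves outer supports in impedance tomography [11], where transformations that improve linearization have also been studied [12]. Our Lemma 1 is a version of the Woodbury mechanism. We are not aware of a converse in this literature.

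On the geometric side, coordinates whose level sets are hyperplanes are familiar from Temple systems [13]. They are the local picture behind our characterization when the Jacobian is square. Our construction borrows the idea of commuting elementary steps from the theory of conjugate nets [14], see also [15].

### B. Contribution

The main result, Theorem 2, is a necessary and sufficient condition for the method of [1] to identify all attacks on at most $k\ge2$ inputs, whatever their size. It rests on Theorem 1, which constructs a hidden system of linear equations from the behavior on pairs of inputs, with an error bound of optimal order. Theorem 3 shows that, for Jacobians of full row rank with any three columns independent, the quadratic margin in [1] is needed for every individual system outside the class. Theorem 4 determines how many inputs a change of output coordinates can accommodate. Theorem 5 treats power systems.

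### C. Setup

We fix a subsystem and its state and write
$$\zeta(u,w):=h_I(f_I(x_I,u,w))\in\mathbb R^m .$$
The input $u$ ranges over a product $U\subseteq\mathbb R^n$ of open intervals, and the neighboring couplings $w$ over an open convex set $W$. We assume $\zeta\in C^2$.

The sensitivities are $S=\partial_u\zeta$, with columns $S_i$, and $S^{\mathcal N}=\partial_w\zeta$. For an index set $T$, the corresponding submatrix of $S$ is $S_T$ and its column space is $V_T$. The phrase "any $r$ columns" refers to all sets of at most $r$ columns. Norms are Euclidean, and $\|c\|_0$ counts nonzero entries.

## II. EXACTNESS OF THE IDENTIFICATION METHOD

Let $(u,w)$ be the nominal operating point, $u'=u+\Delta a$ the attacked input and $w'$ the actual neighboring couplings. The coordinator receives the sensitivities at $(u,w)$, forms
$$b=\zeta(u',w')-\zeta(u,w)-S^{\mathcal N}(w'-w),\tag{2}$$
and solves
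$$\min_c\ \|c\|_0\quad\text{s.t.}\quad Sc=b.\tag{3}$$
The network-wide problem in [1] splits into one such problem per subsystem. We keep all columns of $S$, also if $n>m$. The relaxed problem with tolerance $\tau\ge0$ is
$$\min_c\ \|c\|_0\quad\text{s.t.}\quad \|Sc-b\|\le\tau.\tag{4}$$

**Definition 1 (Exactness).** The subsystem is *$k$-exact* if, for all $u,u'\in U$ with $\|u'-u\|_0\le k$ and all $w,w'\in W$, problem (3) is feasible and each optimal solution has the same support as $u'-u$.

**Definition 2 (Linear Network).** The map $\zeta$ is a *linear network* if
$$\zeta(u,w)=z_0(w)+Cy,\qquad A_i(u_i)\,y=g_i(u_i,w),\quad i=1,\dots,n.\tag{5}$$
Here $y\in\mathbb R^n$, the matrix $C$ is constant, $A_i$ and $g_i$ are $C^1$, and $z_0$ and $g_i$ are affine in $w$. The matrix $A(u)$ with rows $A_i(u_i)$ is invertible on $U$.

The variables $y$ need not be physical states. A linear network can have arbitrarily large second derivatives in $u$, including mixed ones. Nevertheless, its linearization preserves supports.

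**Lemma 1 (Correct Signs).** *Let $\zeta$ be a linear network such that no column of $S$ vanishes anywhere. Then $Sc=b$ has a solution with $\operatorname{sign}c_i=\operatorname{sign}\Delta a_i$ for all $i$.*

*Proof.* Differentiating (5) gives $\partial_iy=\mu_iA^{-1}e_i$ with a continuous scalar $\mu_i(u,w)$. Thus $S_i=\mu_iCA^{-1}e_i$, and $\mu_i$ has a constant nonzero sign. Since $\zeta$ is affine in $w$,
$$b=CA(u)^{-1}\rho,\qquad \rho:=A(u)\big(y(u',w')-y(u,w')\big).$$
Hence $c_i=\rho_i/\mu_i(u,w)$ solves $Sc=b$.

Let $p(s)$ be $u'$ with its $i$-th entry replaced by $s$. Both $y(u,w')$ and $y(p(u_i),w')$ satisfy $A_i(u_i)y=g_i(u_i,w')$. By Cramer's rule,
$$\rho_i=A_i(u_i)\big(y(p(u_i'),w')-y(p(u_i),w')\big)=\int_{u_i}^{u_i'}\mu_i(p(s),w')\,\frac{\det A(p(u_i))}{\det A(p(s))}\,ds .$$
The quotient of determinants is positive, which proves the claim. ∎

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR EXACT IDENTIFICATION

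We first show that exactness implies the rank condition known from the linear case.

**Lemma 2 (Independent Columns).** *If the subsystem is $k$-exact, any $2k$ columns of $S$ are independent at every operating point.*

*Proof.* Otherwise, let $R$ be a minimal dependent set with $|R|\le2k$, and let $v\in\ker S$ have support $R$. A zero column is never used by an optimal solution, so exactness rules out $|R|=1$. Split $R$ into nonempty sets $T,T'$ with $|T'|\le|T|\le k$. The columns of $S_T$ are independent.

Take $w'=w$. By exactness, $\Delta a\mapsto b$ maps the attacks supported in $T$ into $V_T$, and its derivative at zero is invertible. For small $t\ne0$, some such attack therefore produces
$$b=tS_Tv_T=-tS_{T'}v_{T'} .$$
An optimal solution must be supported in $T$, so it equals $tv_T$. But $-tv_{T'}$ is feasible and at least as sparse, a contradiction. ∎

Next we construct the hidden equations. We fix $w$, omit it from the notation, and translate an arbitrary point of $U$ to $0$. The largest residual that the true attack set can leave in (4) is
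$$\varepsilon_k:=\sup\big\{\operatorname{dist}\big(\zeta(u')-\zeta(u),V_T(u)\big):\ u,u'\in U,\ \operatorname{supp}(u'-u)\subseteq T,\ |T|\le k\big\}.$$

**Theorem 1 (Approximate Realization).** *Let the sides of $U$ have lengths in $[1/L,L]$. Assume on $U$ that $\|S_i\|\le L$ and $\|\partial_i^2\zeta\|\le L$ for all $i$, and that $\|Sc\|\ge\sigma\|c\|$ whenever $\|c\|_0\le3$, where $\sigma>0$. For each $k$ there is a constant $\Gamma_k$, depending only on $k,L,\sigma$, with the following property.*

*If $\Gamma_k\varepsilon_2\le1$, there are $C^1$ functions $g_i(u_i)$ and $M_{il}(u_i)$, independent of $k$, such that for all $u\in U$ with $\|u\|_0\le k$ the matrix $I-M(u)$ is invertible and*
$$\big\|\zeta(u)-\zeta(0)-S(0)(I-M(u))^{-1}g(u)\big\|\le\Gamma_k\varepsilon_2 .\tag{6}$$
*In this case also $\varepsilon_k\le\Gamma_k\varepsilon_2$.*

*Proof.* Write $\varepsilon=\varepsilon_2$. All implied constants, and the required smallness of $\varepsilon$, depend only on $k,L,\sigma$. An *$i$-step* is a pair $p,p'\in U$ that differs at most in coordinate $i$.

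*Step 1: Sensitivities after one step.* For an $i$-step and any $l$, including $l=i$, we claim that
$$\operatorname{dist}\big(S_l(p'),V_{\{i,l\}}(p)\big)=O(\varepsilon).$$
Put $t=\min\{1/(3L),\sigma/L\}$ and choose a sign such that $p''=p'\pm te_l\in U$. By Taylor's theorem, the chord $v=\zeta(p'')-\zeta(p')$ has length at least $\sigma t/2$. It is within $\varepsilon$ of some multiple $sS_l(p')$, so $|s|\ge\sigma t/(4L)$ for small $\varepsilon$. It is also within $2\varepsilon$ of $V_{\{i,l\}}(p)$, being the difference of $\zeta(p'')-\zeta(p)$ and $\zeta(p')-\zeta(p)$. Dividing by $s$ proves the claim.

*Step 2: Transition matrices.* Let $\widehat S=[\zeta,S]$, with columns indexed by $0,\dots,n$. To an $i$-step we assign a square matrix $E$ as follows.

- Column $0$ is $e_0+\gamma e_i$, where $\gamma S_i(p)$ is the orthogonal projection of $\zeta(p')-\zeta(p)$ onto $V_{\{i\}}(p)$.
- Column $l\ge1$ is the coefficient vector, supported in $\{i,l\}$, of the projection of $S_l(p')$ onto $V_{\{i,l\}}(p)$.

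Then $E$ is diagonal outside row $i$, its entries are $O(1)$, and column by column
$$\widehat S(p')=\widehat S(p)E+O(\varepsilon).\tag{7}$$
The diagonal entries of $E$ are bounded away from zero. For $E_{ii}$ this follows from $S_i(p')=E_{ii}S_i(p)+O(\varepsilon)$. For $l\notin\{0,i\}$ it follows from
$$S_l(p')-(E_{il}/E_{ii})S_i(p')=E_{ll}S_l(p)+O(\varepsilon),$$
since the left side has norm at least $\sigma$.

Using the matrix $E$ of the $i$-step from $0$ to $u_ie_i$, define
$$g_i(u_i)=E_{i0},\qquad M_{ii}=0,\qquad M_{il}(u_i)=E_{il}/E_{ll}\quad(l\ne i).\tag{8}$$
These functions are $C^1$, are $O(1)$, and vanish at $u_i=0$.

*Step 3: The order of the steps hardly matters.* Fix $u$ with support $T$, $|T|\le k$. For steps in coordinates from $T$, relation (7) remains valid after restricting all indices to $\{0\}\cup T$. Outside $T$, the rows of $M(u)$ and the entries of $g(u)$ vanish. We may thus work with matrices of size at most $k+1$.

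Each ordering $\pi$ of $T$ gives a path from $0$ to $u$ that changes one coordinate at a time. Let $F_\pi$ be the product of its transition matrices, from left to right. Then
$$\widehat S(u)=\widehat S(0)F_\pi+O(\varepsilon).$$
Consider two consecutive steps in coordinates $i,j$, starting at $p$, and let $P,P'$ be the products for their two orders. By (7), $\widehat S(p)(P-P')=O(\varepsilon)$. Column $0$ of $P-P'$ is supported in $\{i,j\}$, and column $l\ge1$ in $\{i,j,l\}$. The assumption on three columns gives $P-P'=O(\varepsilon)$. Any two orderings are connected by at most $\binom k2$ such swaps, so $F_\pi-F_{\pi'}=O(\varepsilon)$.

*Step 4: The equations.* Fix one of the products and write it as
$$F=\begin{pmatrix}1&0\\ y&F_1\end{pmatrix},\qquad\text{so that}\qquad \zeta(u)=\zeta(0)+S(0)y+O(\varepsilon).$$
Let $r_i$ be row $i$ of $[-g,\ I-M]$. By (8), the step from $0$ to $u_ie_i$ satisfies $r_iE=E_{ii}e_i^\top$. A step in another coordinate only rescales $e_i^\top$. For an ordering $\pi$ that starts with $i$, we get $r_iF_\pi=d_ie_i^\top$ with $d_i$ bounded away from zero. Step 3 now yields
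$$(I-M)y=g+O(\varepsilon),\qquad (I-M)F_1=\operatorname{diag}(d_i)+O(\varepsilon).$$
By the second relation, $I-M$ is invertible with inverse $O(1)$. The first then gives (6). Since $(I-M)^{-1}g$ is supported in $T$ and the base point was arbitrary, the bound on $\varepsilon_k$ follows. ∎

**Corollary 1 (Exact Realization).** *For fixed $w$, let any three columns of $S$ be independent on $U$ and let $\varepsilon_2=0$. Then $\zeta(\cdot,w)$ is a linear network with $A=I-M$ and $C=S(0)$. Its coefficients are determined by*
$$\zeta(u_ie_i)-\zeta(0)=g_iC_i,\qquad S_l(u_ie_i)\parallel C_l+M_{il}C_i .\tag{9}$$

*Proof.* Apply Theorem 1 with $k=n$ to each bounded open box around $0$ whose closure lies in $U$. The bounds hold by compactness. Formulas (7) and (8) give (9), which does not depend on the box. ∎

**Theorem 2 (Exact Identification).** *Let $k\ge2$. A subsystem is $k$-exact if and only if $\zeta$ is a linear network and any $2k$ columns of $S$ are independent at every operating point. In this case, (3) also returns the sign of every attack entry.*

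*Proof.* For sufficiency, Lemma 1 gives a feasible point with the correct signs. By the rank condition, it is the only feasible point with at most $k$ nonzero entries.

Conversely, let the subsystem be $k$-exact. The rank condition is Lemma 2. For $u'=u$, exactness forces $b=0$, so $\zeta$ is affine in $w$. For an attack on input $i$ alone, it then forces
$$\zeta(u',w')-\zeta(u,w')\in\mathbb RS_i(u,w).$$
Differentiating at $u'=u$ shows that the line spanned by $S_i(u,w)$ does not depend on $w$.

Taking $w'=w$ gives $\varepsilon_2=0$, so Corollary 1 provides a realization for each $w$. Fix $w^0\in W$. By rescaling the entries of $y$, we may use $C=S(0,w^0)$ in all these realizations, and (9) is preserved. The first relation in (9) shows that $g_i$ is affine in $w$. The second shows that $M$ does not depend on $w$. This is (5) with $z_0(w)=\zeta(0,w)$. ∎

Under the full column rank assumed in [1], a method that is exact for attacks on two inputs is thus exact for attacks on any number of inputs.

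**Remark 1.** The map $(u_1,u_2,u_3+\delta u_1u_2)$ on $(-1,1)^3$, with $0<\delta\le1$, is $1$-exact but not $2$-exact. So $k\ge2$ is needed. The map has $\varepsilon_2=O(\delta)$, and its distance from every linear network is at least of order $\delta$, because a linear network maps the slice $u_3=0$ into a plane. The linear rate in (6) is therefore optimal.

**Remark 2.** If $S$ is invertible, the coordinator's data could also have come from an affine system under the attack $S^{-1}b$. Every decision rule that is correct for all affine systems thus agrees with (3). In this case, no other use of the published sensitivities enlarges the class.

Outside the class, failure already occurs for arbitrarily small attacks, even with a tolerance chosen in knowledge of the attack.

**Theorem 3 (Missed Attacks).** *Fix $w'=w$. Assume that on $U$ the matrix $S$ has rank $m$ and any three of its columns are independent. If $\zeta(\cdot,w)$ is not a linear network, there are an operating point and attacks*
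$$\Delta a(t)=tv+s(t)e_l,\qquad 1\le\|v\|_0\le2,\quad v_l=0,\quad s(t)=\gamma t^2+o(t^2),\quad\gamma\ne0,$$
*such that, for all small $t\neq0$ and all $\tau\ge0$, no optimal solution of (4) has the correct support. If $m=n$, there are also attacks of this form for which the solution of (3) has $c_l=0$.*

*Proof.* Suppose that $\partial_i\partial_j\zeta\in V_{\{i,j\}}$ everywhere for all $i,j$, including $i=j$. Along a segment whose direction has support $T$ with $|T|\le2$, we then have $\dot S_T=S_TB(t)$ with continuous $B$. So $V_T$ is constant along the segment, and $\varepsilon_2=0$. This contradicts Corollary 1.

Hence there are $u$ and $v$, with support $T$, such that
$$q:=\tfrac12D^2\zeta(u)[v,v]\notin V_T .$$
Indeed, take $v=e_i$ if the condition fails for some $i=j$, and $v=e_i+e_j$ otherwise.

Let $P$ project orthogonally onto $V_T^\perp$. Since $S$ has rank $m$, some $l\notin T$ satisfies $S_l^\top Pq\ne0$. The row vector $\lambda=S_l^\top P/\|PS_l\|^2$ vanishes on $V_T$ and has $\lambda S_l=1$ and $\lambda q\ne0$. By the implicit function theorem, $\lambda b=0$ for an attack $tv+s(t)e_l$ with $s(t)=-t^2\lambda q+o(t^2)$.

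For this attack, $b$ has the same distance from $V_T$ as from $V_{T\cup\{l\}}$. If the true support is feasible in (4), so is a smaller one. For $m=n$, repeat the argument with $\lambda$ a row $l\notin T$ of $S^{-1}$ such that $\lambda q\ne0$. Then $c_l=\lambda b=0$. ∎

## IV. CORRECTION BY OUTPUT TRANSFORMATIONS

A subsystem outside the class could publish $\Phi(z)$ in place of $z$, leaving the coordinator's problem linear. We fix an operating point, linearize at the measured neighboring couplings so that $w'=w$, and normalize $u=0$ and $\zeta(0)=0$. In this section $\zeta$ is $C^\infty$.

We call $\zeta$ *$k$-correctable* if there is a local $C^2$ diffeomorphism $\Phi$ fixing $0$ such that (3), set up for $\Phi\circ\zeta$ at this operating point, identifies every sufficiently small attack on at most $k$ inputs. No lower bound on the attack entries is imposed.

The next lemma is an instance of the maximal rank property of the tangent bundle of projective space [16]. It is related to prescribing eigenvectors of tensors [17]. We give a direct proof.

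**Lemma 3 (Quadratic Interpolation).** *Let $m\ge2$ and $n\le\lfloor m(m+2)/2\rfloor$. For almost all $v_1,\dots,v_n\in\mathbb R^m$, the classes of $Q(v_i)$ in $\mathbb R^m/\mathbb Rv_i$ can be prescribed arbitrarily by a homogeneous quadratic map $Q:\mathbb R^m\to\mathbb R^m$.*

*Proof.* The claim is that $(Q,\lambda)\mapsto(Q(v_i)+\lambda_iv_i)_i$ is onto. The minors of this map are polynomials in the $v_i$. It thus suffices to give one configuration with $n=\binom{m+1}2+r$, where $r=\lfloor m/2\rfloor$.

First take the vectors $e_i$ and $\alpha_{ij}e_i+\alpha_{ji}e_j$ for $i<j$, with all $\alpha_{ij}\ne0$. The values of $Q$ on them can be chosen freely. For symmetric coefficients $q_{ij}$, the map
$$Q_i(z)=z_i\sum_{j\ne i}q_{ij}\alpha_{ij}z_j$$
sends each of them to a multiple of itself. It remains to show that these maps attain arbitrary classes at $r$ further vectors. We take $z^s=(1^s,2^s,\dots,m^s)$ for $s=0,\dots,r-1$.

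This last property is open in $\alpha$, so we may verify it for a matrix with zero entries and then perturb. Let $\alpha$ be the adjacency matrix of the directed graph in which each $i<m$ points to $m$ and to the next $r-1$ vertices in the cyclic order on $\{1,\dots,m-1\}$. Since $2(r-1)<m-1$, there are no opposite arcs. Different components of $Q$ therefore use different coefficients.

Each component $i<m$ has $r$ free coefficients. By the Vandermonde determinant, it takes arbitrary values at $z^0,\dots,z^{r-1}$. As $z^s_m\ne0$, the first $m-1$ components represent every class modulo $z^s$. ∎

**Theorem 4 (Number of Correctable Inputs).** *Let $1\le k\le m/2$ and*
$$n^*=\begin{cases}\lfloor m(m+2)/2\rfloor,&k=1,\\ m+1,&k\ge2.\end{cases}$$
*The following holds for almost every $S\in\mathbb R^{m\times n}$. If $n\le n^*$, every $\zeta$ with Jacobian $S$ at $0$ is $k$-correctable. If $n>n^*$, the Hessians at $0$ of the $k$-correctable maps with Jacobian $S$ lie in a proper linear subspace.*

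*Proof.* We may assume that any $m$ columns of $S$ are independent. Invertible linear maps do not affect (3), so we normalize $D\Phi(0)=I$. Then $\Phi$ corrects $\zeta$ if and only if
$$\Phi(\zeta(a))\in V_{\operatorname{supp}a}\quad\text{for all small }a\text{ with }\|a\|_0\le k.\tag{10}$$
Necessity is clear. For sufficiency, write $\Phi(\zeta(a))=S_Tc(a)$ for $a$ supported in $T$. We have $Dc(0)=I$, and $c_i$ vanishes where $a_i=0$. Hence $c_i=a_i(1+o(1))$. This solution is the unique sparsest one because $2k\le m$.

*The case $n>n^*$.* Let $H=D^2\zeta(0)$ and $B=D^2\Phi(0)$. Differentiating (10) twice gives
$$H_{ij}+B(S_i,S_j)\in V_{\{i,j\}}$$
for $i=j$, and also for $i<j$ if $k\ge2$. Thus the classes of these $H_{ij}$ modulo $V_{\{i,j\}}$ are a linear function of $B$. This function vanishes on the $m$-dimensional space of forms $B(x,x')=(\lambda x)x'+(\lambda x')x$. Its rank is therefore at most
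$$m\binom{m+1}2-m=\tfrac12m(m+2)(m-1).$$
For $k=1$, the classes form a space of dimension $n(m-1)$, which is larger. For $k\ge2$, the dimension is
$$n(m-1)+\binom n2(m-2)\ \ge\ \tfrac12(m+2)(m^2+m-4),$$
which is larger since $m\ge4$.

*The case $k=1$, $n\le n^*$.* Choose a linear form $\lambda$ with $\lambda S_i\ne0$ for all $i$. Parametrize the curve $s\mapsto\zeta(se_i)$ by $t=\lambda\zeta(se_i)$. It takes the form $tv_i(t)$, where $v_i$ is smooth and $v_i(0)$ is a nonzero multiple of $S_i$. Consider the linear equations
$$Q_t(v_i(t))\equiv-\frac{v_i(t)-v_i(0)}t\pmod{\mathbb RS_i},\qquad i=1,\dots,n,$$
for a homogeneous quadratic map $Q_t$. Their right sides are smooth, and by Lemma 3 they have full row rank at $t=0$. They have a solution depending smoothly on small $t$. The map $\Phi(z)=z+Q_{\lambda z}(z)$ then satisfies (10), since
$$\Phi(tv_i(t))=tv_i(t)+t^2Q_t(v_i(t))\equiv tv_i(0)\equiv0\pmod{\mathbb RS_i}.$$

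*The case $k\ge2$, $n\le m+1$.* After adding generic inputs that act linearly, we may assume $n=m+1$. The kernel of $S$ is spanned by a vector $v$ without zero entries. Extend $v$ to a smooth vector field spanning $\ker D\zeta$ near $0$, with flow $\phi_t$.

The implicit function theorem defines $t_i(a)$ by $(\phi_{-t_i(a)}(a))_i=0$. Put $\psi_i(a)=v_it_i(a)$. Then $D\psi(0)=I$, and $\psi_i(a)=0$ whenever $a_i=0$. Moreover, $\psi(\phi_t(a))=\psi(a)+tv$, so $S\psi$ is constant on the local fibers of the submersion $\zeta$. Hence $S\psi=\Phi\circ\zeta$ for a smooth $\Phi$. It has $D\Phi(0)=I$ and satisfies (10). ∎

With four couplings, for example, twelve inputs can generically be accommodated against one attacker, but only five against two.

## V. ATTACK IDENTIFICATION IN POWER SYSTEMS

Power systems provide examples on both sides of Theorem 2. Suppose first that the couplings are entries of the solution $\theta$ of
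$$\Big(B_0+\sum_iu_i\beta_i\gamma_i^\top\Big)\theta=p(w)+\sum_iu_i\delta_i\beta_i ,$$
where $p$ is affine and both $B_0$ and the matrix on the left are invertible. This covers DC power flow with controllable injections and internal line susceptances. Put $y_i=u_i(\delta_i-\gamma_i^\top\theta)$. Then $\theta=B_0^{-1}(p+\sum_jy_j\beta_j)$, and substitution gives (5). Exactness thus reduces to the rank condition, in line with [9].

The benchmark in [1] uses the swing equations
$$J_i\ddot\theta_i+d_i\dot\theta_i=u_i-\sum_j\kappa_{ij}\sin(\theta_i-\theta_j),$$
with $J_i>0$, $d_i\ge0$ and $\kappa_{ij}>0$ on lines. The inputs and the external angles $w$ are held constant over a sampling interval $\Delta t>0$. The map $\zeta$ returns the final angles of the coupling buses.

**Theorem 5 (Swing Dynamics).** *Let two coupling buses $i\ne l$ be connected within the subsystem. For all parameters and every $\Delta t>0$, the attack $se_i$ with $w'=w$ satisfies $b\notin\mathbb RS_i$ for almost every $(x_I,u,w,s)$. Problem (3) is then infeasible or accuses a benign bus.*

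*Proof.* Index the couplings by their buses. The function $G=b_iS_{li}-b_lS_{ii}$ is real analytic in $(x_I,u,w,s)$ on the whole space, and it vanishes whenever $b\in\mathbb RS_i$. It suffices to find one point with $G\ne0$.

Let $i=p_0,\dots,p_r=l$ be a shortest internal path. Set $\theta_{p_j}=j\pi$ and set all other angles, including $w$, to $\pi/2$. Choose zero velocities and inputs that make this an equilibrium. The cosine of the angle difference is $-1$ along the path and $0$ on every line leaving it. The path has no chords. Hence $\eta_j=(-1)^j\partial\theta_{p_j}/\partial u_i$ satisfies
$$J_{p_j}\ddot\eta_j+d_{p_j}\dot\eta_j=\mathbf 1_{\{j=0\}}+\sum_{|j'-j|=1}\kappa_{p_jp_{j'}}(\eta_j+\eta_{j'})$$
with zero initial values.

The impulse response of the left side is positive for positive times. All terms of the Picard series are therefore nonnegative, and the term that follows the path gives $\eta_r(\Delta t)>0$. Thus $S_{li}\ne0$.

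Now let $s\to\infty$. The line flows are bounded, so $b_l$ stays bounded while $b_i\to\infty$. Hence $G\ne0$ for large $s$. ∎

The equilibrium in the proof only serves to show that $G$ is not identically zero. The conclusion holds almost everywhere in every operating range, which is consistent with the benign inputs flagged in the experiments of [1].

## VI. CONCLUSION

We determined the nonlinear subsystems for which published sensitivities always reveal the attack set when two or more inputs may be attacked. They are the linear networks in which each input controls one equation, subject to the usual rank condition. Approximate exactness on pairs of inputs already forces approximately this structure. Swing dynamics lie outside the class, and the ability of smooth output transformations to restore exactness locally has sharp generic limits. The larger class of systems that are exact for single attacks only remains to be classified.
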